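# The inverse free Broyden's method under a center condition alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a semi-local convergence analysis of the inverse free Broyden's method (BM) in real Hilbert spaces. It uses only a center condition with a small enough modulus and a bound on the first step. The operator need not be differentiable, even at the solution. Full steps are taken, and an update is altered only if it would produce a singular operator. In particular, if $F-I$ is $\varepsilon$-Lipschitz on the whole space and $\varepsilon\le 0.366$, then BM started with the identity converges R-linearly from every point. In finite dimension, or when the nonlinearity is compact, the same holds for all $\varepsilon<\varepsilon^\star=0.4345\ldots$. The constant $\varepsilon^\star$ is best possible in $\mathbb R^N$ for every $N\ge3$.

*AMS Mathematics Subject Classification:* 65J15; 65H10; 47J05

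*Key words and phrases:* Broyden's method; Hilbert space; semi-local convergence; center condition; nondifferentiable operator

## 1. Introduction

Let $X,Y$ be real Hilbert spaces, let $\Omega\subseteq X$ be open, and let $F:\Omega\to Y$. We seek a solution $x^\star$ of

$$F(x)=0.\tag{1.1}$$

Given $x_0\in\Omega$ and an invertible $A_0\in\mathcal L(Y,X)$, the inverse free Broyden's method BM [4] is

$$x_{n+1}=x_n-A_nF(x_n),\quad y_n=F(x_{n+1})-F(x_n),\quad A_{n+1}=A_n-\theta_n\frac{A_nF(x_{n+1})\langle y_n,\cdot\rangle}{\langle y_n,y_n\rangle},\tag{1.2}$$

with $\theta_n=1$. It stops if $F(x_n)=0$.

We call the event $\langle F(x_n),y_n\rangle=0$ a *breakdown*. In this event $\theta_n=1$ gives $A_{n+1}F(x_{n+1})=0$, and the method cannot go on. Then, and only then, we use the device of Powell and of Moré and Trangenstein (see [13]): at the $j$-th breakdown we take $\theta_n=\Theta^{1/2^j}$, where $\Theta=0.99$. Thus $\prod\theta_n\ge\Theta$, and BM is the classical method whenever the latter is well defined.

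The known results for Broyden's updates require the divided differences (dd) to settle down near the solution. Dennis [8], Broyden, Dennis and Moré [5], and Lin, Ye and Zhang [12] assume Lipschitz or Hölder conditions on $F'$. The local nonsmooth results of [10, 11, 14] keep differentiability assumptions at $x^\star$, while [1, 7] change the update. The closest works are those of Galperin [9] and of Argyros and George [2], which treat (1.2) for regularly continuous dd. In [2] a center modulus $w_0$ sharpens the estimates, but the convergence criterion still depends on a modulus $w$ that compares arbitrary pairs of dd.

We remove the hypothesis involving $w$. With $\gamma_0=\|x_0-x_{-1}\|$ and $\delta_0=\|A_0F(x_0)\|$, a special case of our criterion is

$$\|A_0\|\,w_0(\gamma_0+2\delta_0)\le\tfrac14,\qquad \bar U(x_0,2\delta_0)\subseteq\Omega.\tag{1.3}$$

Under a center condition the operators $A_n$ may become large or nearly singular, so the usual bounded deterioration argument is unavailable. We use instead that the $n$-th step contains the factor $\det(A_0^{-1}A_n)$, which cancels when the residual is recovered from the step. In $\mathbb R^N$, $N\ge3$, this gives the exact threshold for the admissible oscillation of the dd.

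Condition (1.3) does not cover all the data admitted in [2]. However, the theorem stated there does not hold in its full range (Remark 4.6).

Section 2 collects definitions and auxiliary inequalities. Section 3 contains the convergence analysis. Special cases and the optimality of the threshold are treated in Section 4.

## 2. Preliminaries: the center condition

Put $L=A_0^{-1}$, and assume $\delta_0>0$. We write $\bar U(x,R)$ for a closed ball and $v\otimes e$ for the operator $\langle e,\cdot\rangle v$. The trace norm and the Hilbert–Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$. For $E$ of finite rank,

$$|\operatorname{tr}E|\le\|E\|_1\le\sqrt{\operatorname{rank}E}\,\|E\|_2 .$$

**Definition 2.1.** Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. The operator $F$ satisfies the *$\omega$-center condition* if, for all $x,z\in\Omega$,

$$\|A_0\|\,\|F(x)-F(z)-L(x-z)\|\le\omega(\|x-x_0\|+\|z-x_0\|)\,\|x-z\|.\tag{2.1}$$

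**Remark 2.2.** Suppose that $L=[x_0,x_{-1};F]$ and that the dd is $w_0$-center regularly continuous [2, Definition 2.5]. The function $w_0^{-1}$ is convex and vanishes at $0$, so it is superadditive. That definition therefore gives

$$\|[x,z;F]-L\|\le w_0(\|x-x_0\|+\|z-x_{-1}\|).$$

Hence (2.1) holds with the concave function $\omega(t)=\|A_0\|w_0(\gamma_0+t)$.

**Definition 2.3.** The operator $F$ has *compact nonlinearity* if the quotients $(F(x)-F(z)-L(x-z))/\|x-z\|$ lie in a compact set $\mathcal K$. We always enlarge $\mathcal K$ so that $[0,1]\mathcal K=\mathcal K$.

This holds for every Lipschitz $F$ in finite dimension. It also holds for $F=L+C\circ G$ with $C$ compact linear and $G$ Lipschitz.

**Lemma 2.4.** *If $E\in\mathcal L(Y,Y)$ has finite rank and $I+E$ is invertible, then*

$$|\det(I+E)|\,\|(I+E)^{-1}\|\le\exp\|E\|_1 .$$

**Proof.** Let $V$ be the span of the ranges of $E$ and $E^*$. The operator $I+E$ preserves $V$ and is the identity on $V^\perp$. So the left side is the product of the singular values of $(I+E)|_V$, with at most one omitted. Now use $\sigma_j(I+E)\le1+\sigma_j(E)\le\exp\sigma_j(E)$. ∎

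For $0<\varepsilon\le\frac12$ define

$$\kappa=\frac{\varepsilon^2}{1-\varepsilon^2},\qquad q(\varepsilon)=2\varepsilon\exp(2\kappa),$$

$$\varphi(\varepsilon,t)=2\varepsilon\Big(\frac{1+t}{1+\varepsilon}\Big)^{\frac{1-t}2}\Big(\frac{1-t}{1-\varepsilon}\Big)^{\frac{1+t}2},\qquad \rho(\varepsilon)=\max_{0\le t<1}\varphi(\varepsilon,t).$$

We have $q(\varepsilon)<1$ for $\varepsilon\le0.366$. Since

$$\log\varphi=\log2\varepsilon+\tfrac12\log\frac{1-t^2}{1-\varepsilon^2}+t(\operatorname{artanh}\varepsilon-\operatorname{artanh}t),$$

the maximum is attained at the root $t\in(0,1)$ of

$$\operatorname{artanh}t+\frac{2t}{1-t^2}=\operatorname{artanh}\varepsilon.\tag{2.2}$$

The function $\rho$ is continuous and strictly increasing, with $\rho(0+)=0$ and $\rho(\frac12)>1$. Define $\varepsilon^\star$ by $\rho(\varepsilon^\star)=1$. Numerically, $\varepsilon^\star=0.4345\ldots$.

**Lemma 2.5.** *Let $0<\varepsilon\le\frac12$. There are $\lambda_1>0$ and $\lambda_2\in\mathbb R$, depending only on $\varepsilon$, with the following property. Let $a,e,v\in Y$ satisfy $\|e\|=1$ and $\|a-e\|\le\varepsilon\|a\|$, and put $\Gamma=2\langle v,a-e\rangle-\|v\|^2$. Then*

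$$\frac{\|v\|}{\|a\|}\exp\frac{\Gamma}{4\kappa}\le2\varepsilon\exp\kappa,\tag{2.3}$$

$$\frac{\|v\|}{\|a\|}\exp\big(\lambda_1\Gamma+\lambda_2\langle v,e\rangle\big)\le\rho(\varepsilon).\tag{2.4}$$

**Proof.** We may assume $v\ne0$. Note that $(1+\varepsilon)^{-1}\le\|a\|\le(1-\varepsilon)^{-1}$. Put

$$\xi=\frac{\|v\|}{2\varepsilon\|a\|},\qquad m=(1-\varepsilon^2)\|a\|^2\in\Big[\frac{1-\varepsilon}{1+\varepsilon},\frac{1+\varepsilon}{1-\varepsilon}\Big].$$

Then $\Gamma/(4\kappa)\le m\xi(1-\xi)$, and (2.3) follows from

$$\log\xi+m\xi(1-\xi)\le(\xi-1)(1-m\xi)\le\frac{(1-m)^2}{4m}\le\kappa .$$

For (2.4), let $t$ solve (2.2). Then $0<3t\le\operatorname{artanh}\varepsilon\le1.1\varepsilon\le0.55$. Put

$$\lambda=\frac1{2\varepsilon^2(1-t^2)},\quad\zeta=1-3t\varepsilon,\quad\tilde a=(1-\varepsilon^2)a,\quad\tilde v=(1-\varepsilon^2)v .$$

The expression $\lambda(\langle\tilde v,\tilde a-\zeta e\rangle-\frac12\|\tilde v\|^2)$ has the form $\lambda_1\Gamma+\lambda_2\langle v,e\rangle$, and this defines $\lambda_1,\lambda_2$.

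The hypothesis on $a$ is equivalent to $\|\tilde a-e\|\le\varepsilon$. Thus $\alpha=\|\tilde a\|\in[1-\varepsilon,1+\varepsilon]$ and $2\langle\tilde a,e\rangle\ge\alpha^2+1-\varepsilon^2$. It follows that

$$\|\tilde a-\zeta e\|^2\le D^2:=(1-\zeta)\alpha^2+B,\qquad B=\zeta\varepsilon(\varepsilon-3t)\ge-0.1\varepsilon^2 .$$

So the logarithm of the left side of (2.4) is at most $G(D)-\log\alpha$, where

$$G(D)=\max_{s>0}\big(\log s+\lambda(sD-s^2/2)\big)$$

is increasing and convex.

At $\alpha=1\pm\varepsilon$ we have $D=\varepsilon(1\pm3t)$. Hence $D^2\ge0.2\varepsilon^2$ on the whole interval. As a function of $\log\alpha$, $D$ satisfies $D'>0$ and $D''=D'(1+B/D^2)>0$. Therefore $G(D)-\log\alpha$ is convex in $\log\alpha$, and it suffices to check the endpoints.

At the endpoints the maximum defining $G$ is attained at $s=2\varepsilon(1\pm t)$. The two values of $G(D)-\log\alpha$ are

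$$V_\pm=\log\frac{2\varepsilon(1\pm t)}{1\pm\varepsilon}\pm\frac{2t}{1\mp t}.$$

Equation (2.2) says that $V_+=V_-$. Hence both equal $\frac{1-t}2V_++\frac{1+t}2V_-=\log\rho(\varepsilon)$. ∎

## 3. Semi-local convergence analysis of BM

We first treat operators defined on the whole space, and then localize. Put

$$r_n=F(x_n),\quad H_n=LA_n,\quad E_n=H_n-I,\quad s_n=L(x_{n+1}-x_n)=-H_nr_n,$$

$$e_n=\frac{y_n}{\|y_n\|},\quad a_n=\frac{s_n}{\|y_n\|},\quad v_n=\theta_n(a_n-H_ne_n),\quad g_n=1-\theta_n\frac{\langle r_{n+1},y_n\rangle}{\|y_n\|^2}.$$

Estimate (3.3) below is a form of the Frobenius norm identity of [5]. Its use with geometric means follows [12] and the works cited there. Trace and determinant potentials are familiar from the theory of BFGS [6]. The estimate that makes a bound on $A_n^{-1}$ unnecessary is (3.2).

**Lemma 3.1.** *Let $\Omega=X$, and let (2.1) hold with $\omega\equiv\varepsilon\le\frac12$. Then BM is well defined, every $H_n$ is invertible, and $\|a_n-e_n\|\le\varepsilon\|a_n\|\le1$. Moreover,*

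$$H_{n+1}=H_n+v_n\otimes e_n,\qquad s_{n+1}=g_n(s_n-H_ny_n),\tag{3.1}$$

$$\|r_n\|\le\Theta^{-1}\|r_1\|\exp(\|E_n\|_1)\prod_{k=1}^{n-1}\frac{\|v_k\|}{\|a_k\|}\qquad(n\ge1).\tag{3.2}$$

*If $S-I$ has finite rank and $Q$ is an orthogonal projection, then*

$$\begin{aligned}\|Q(H_{n+1}-S)\|_2^2-\|Q(H_n-S)\|_2^2&\le2\langle Qv_n,Q(a_n-Se_n)\rangle-\|Qv_n\|^2\\&\le\|Q(a_n-Se_n)\|^2.\end{aligned}\tag{3.3}$$

**Proof.** Suppose that $H_n$ is invertible and $r_n\ne0$. Then $s_n\neq0$, and (2.1) gives $\|y_n-s_n\|\le\varepsilon\|s_n\|$. So $y_n\ne0$, and the bound on $a_n-e_n$ follows. By (1.2),

$$H_{n+1}=H_n\big(I-\theta_n\,r_{n+1}\otimes y_n/\|y_n\|^2\big).$$

The last factor has determinant $g_n$. This equals $1-\theta_n$ at a breakdown and $-\langle r_n,y_n\rangle/\|y_n\|^2$ otherwise. In both cases $g_n\ne0$, so $H_{n+1}$ is invertible.

The identities $H_{n+1}r_{n+1}=g_nH_nr_{n+1}$ and $H_nr_{n+1}=H_ny_n-s_n$ give (3.1). Hence $s_1=-g_0r_1$ and

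$$\|s_{k+1}\|=|g_k|\,\|s_k\|\,\frac{\|v_k\|}{\theta_k\|a_k\|}.$$

Since $\det H_n=g_0\cdots g_{n-1}$, we obtain

$$\|s_n\|=|\det H_n|\,\|r_1\|\prod_{k=1}^{n-1}\frac{\|v_k\|}{\theta_k\|a_k\|}.$$

Now $r_n=-H_n^{-1}s_n$, so Lemma 2.4 gives (3.2).

The left side of (3.3) equals $2\langle Qv_n,Q(H_n-S)e_n\rangle+\|Qv_n\|^2$. Substitute $H_ne_n=a_n-v_n/\theta_n$ and use $\theta_n\le1$. ∎

**Theorem 3.2.** *Let $\Omega=X$, and let (2.1) hold with $\omega\equiv\varepsilon\in(0,\frac12]$. Then (1.1) has a unique solution $x^\star$. For $n\ge1$,*

$$\|F(x_n)\|\le Kq^{n-1}\|F(x_1)\|,\qquad\|x_n-x^\star\|\le\frac{\|A_0\|\,\|F(x_n)\|}{1-\varepsilon},\tag{3.4}$$

*where $(K,q)$ may be chosen in either of the following ways.*

*(a) For any $\varepsilon_0\le\varepsilon$ with $\|A_0\|\|F(x_1)\|\le\varepsilon_0\delta_0$, for instance $\varepsilon_0=\varepsilon$,*

$$q=q(\varepsilon),\qquad K=\Theta^{-1}\exp\Big(\kappa+\frac{\varepsilon_0^2}{4\kappa(1-\varepsilon_0)^2}\Big).$$

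*(b) If $F$ has compact nonlinearity, $q$ is any number greater than $\rho(\varepsilon)$, and $K$ depends only on $\varepsilon$, $q$, $\|A_0\|$ and $\mathcal K$.*

*In particular, BM converges R-linearly from every $x_0$ if $\varepsilon\le0.366$, or if $\varepsilon<\varepsilon^\star$ and $F$ has compact nonlinearity.*

**Proof.** The map $x\mapsto x-A_0F(x)$ is an $\varepsilon$-contraction. This gives $x^\star$ and the second estimate in (3.4).

(a) Put $\Phi_n=\|E_n\|_2^2/(4\kappa)$. By (2.3), and by (3.3) with $Q=S=I$, the product in (3.2) is at most

$$(2\varepsilon\exp\kappa)^{n-1}\exp(\Phi_1-\Phi_n).$$

Since $\operatorname{rank}E_n\le n$, we have $\|E_n\|_1\le\sqrt n\|E_n\|_2\le n\kappa+\Phi_n$. Finally, $\|y_0-s_0\|=\|r_1\|\le\varepsilon_0\|s_0\|$, so $\|E_1\|_2\le\varepsilon_0/(1-\varepsilon_0)$. Inserting these three bounds in (3.2) proves (a).

(b) Put $\Psi_n=\lambda_1\|E_n\|_2^2+\lambda_2\operatorname{tr}E_n$. We have $\operatorname{tr}E_{k+1}-\operatorname{tr}E_k=\langle v_k,e_k\rangle$. So (2.4) and (3.3) bound the product in (3.2) by $\rho(\varepsilon)^{n-1}\exp(\Psi_1-\Psi_n)$. Hence

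$$\|r_n\|\le\Theta^{-1}\|r_1\|\,\rho(\varepsilon)^{n-1}\exp\big(\lambda_1+|\lambda_2|+(1+|\lambda_2|)\|E_n\|_1\big).$$

Choose $\tau>0$ with $\rho(\varepsilon)\exp((1+|\lambda_2|)\tau)<q$. All the vectors $e_k-a_k$ lie in the compact set $2\|A_0\|\mathcal K$. Take an orthogonal projection $Q$ of finite rank $m$ such that $\|(I-Q)z\|\le\tau$ on this set. By (3.3), $\|QE_n\|_2^2\le n$ and $\|(I-Q)E_n\|_2^2\le\tau^2n$. Thus $\|E_n\|_1\le\sqrt{mn}+\tau n$, and (b) follows. ∎

We can now state the semi-local result.

**Theorem 3.3.** *Suppose that (2.1) holds, that $\bar U(x_0,R)\subseteq\Omega$, and that $\omega(2R)\le\varepsilon$, where $0<\varepsilon\le\frac12$. Take $(K,q)$ from Theorem 3.2(a) with $\varepsilon_0=\omega(\delta_0)$, or from Theorem 3.2(b) if $F$ has compact nonlinearity on this ball. Suppose that $q<1$ and*

$$\delta_0\big(1+Kq\,\omega(\delta_0)\big)+R\,\omega(R)\le R.\tag{3.5}$$

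*Then the following assertions hold.*

*(a) BM is well defined, stays in $\bar U(x_0,R)$, and converges to a solution $x^\star$ of (1.1). For $n\ge1$,*

$$\|x_n-x^\star\|\le\frac{K\,\omega(\delta_0)\,\delta_0}{1-\varepsilon}\,q^{n-1}.$$

*(b) There is no other solution $z\in\Omega$ with $\omega(R+\|z-x_0\|)<1$.*

*(c) If $F$ is strictly differentiable at $x^\star$ and $F'(x^\star)-L$ is compact, then BM terminates or $\|x_n-x^\star\|^{1/n}\to0$.*

**Proof.** (a) Let $P$ be the metric projection onto the ball. Put

$$N(x)=F(x)-F(x_0)-L(x-x_0),\qquad\tilde F(x)=F(x_0)+L(x-x_0)+N(Px).$$

Since $P$ is nonexpansive, Theorem 3.2 applies to $\tilde F$, with the same $\mathcal K$ in the compact case. Let $x_n$ be the iterates for $\tilde F$.

By (3.5), $\delta_0\le R$. So $x_1$ lies in the ball, and $\|A_0\|\|\tilde F(x_1)\|=\|A_0\|\|N(x_1)\|\le\omega(\delta_0)\delta_0$. For $n\ge2$,

$$\|x_n-x_0\|=\|A_0(\tilde F(x_n)-F(x_0)-N(Px_n))\|\le Kq\,\omega(\delta_0)\delta_0+\delta_0+R\,\omega(R)\le R.$$

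As $\tilde F=F$ on the ball, these are also the iterates for $F$. Now (a) follows from (3.4).

(b) For a solution $z$, (2.1) gives $\|z-x^\star\|\le\omega(R+\|z-x_0\|)\|z-x^\star\|$.

(c) Put $J=F'(x^\star)A_0$. Then $\|J-I\|\le\varepsilon$, the operator $J^{-1}-I$ is compact, and $a_k-J^{-1}e_k\to0$. Given $\tau>0$, choose $S$ with $S-I$ of finite rank and $\|S-J^{-1}\|<\tau$. For large $k$, (3.3) gives

$$\|H_{k+1}-S\|_2^2-\|H_k-S\|_2^2\le2\tau\|v_k\|-\|v_k\|^2\le2\tau^2-\tfrac12\|v_k\|^2.$$

Sum over $k$. Since $\tau$ is arbitrary, $n^{-1}\sum_{k<n}\|v_k\|^2\to0$. Also $\|E_n\|_1\le n$ and $\|a_k\|\ge\frac23$. The claim follows from (3.2) and the inequality of arithmetic and geometric means. ∎

## 4. Applications

### Case 1: Semi-local convergence under center regular continuity of dd

By Remark 2.2, the next theorem contains criterion (1.3).

**Theorem 4.1.** *Suppose that (2.1) holds with a concave $\omega$, that $\bar U(x_0,2\delta_0)\subseteq\Omega$, and that $\omega(2\delta_0)\le\frac14$. Then BM stays in this ball and converges to the only solution $x^\star$ in it. Moreover, $\|x_n-x^\star\|\le0.6\,\delta_0(0.97)^n$ for $n\ge1$, and Theorem 3.3(c) applies.*

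**Proof.** Replace $\omega$ by a supporting line at $2\delta_0$, raised if necessary. We may thus assume $\omega(k\delta_0)=\sigma+hk/2$, where $\sigma,h\ge0$ and $\sigma+h=\frac14$.

Take $\varepsilon=0.36$ and $\varepsilon_0=\frac18+\frac\sigma2\le\frac14$. Then $q(\varepsilon)<0.97$, $K<1.42$ and $Kq<1.4$. For $R=k\delta_0$ with $k\le2$, it suffices to check

$$\sigma+hk\le0.36,\qquad1+1.4\,\varepsilon_0\le k(1-\sigma-hk/2).$$

If $\sigma+2h\le0.36$, take $k=2$. The second inequality then follows from $1.35\le1.5$.

Otherwise take $k=(0.36-\sigma)/h<2$. After multiplication by $h$, the second inequality reads

$$0.29375-\sigma-0.7\sigma^2\le0.2952-\sigma+0.5\sigma^2,$$

which is true. Theorem 3.3 now applies, and uniqueness follows from $\omega(4\delta_0)\le\frac12$. ∎

### Case 2: Lipschitz continuous dd

If the dd are also Lipschitz with constant $c$, breakdowns can be excluded in advance. Put $\bar c=c\|A_0\|$. The left side of (4.1) below grows only logarithmically in $\bar c$.

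**Proposition 4.2.** *Assume the hypotheses of Theorem 3.3, with $\varepsilon<\frac13$ and with $(K,q)$ from Theorem 3.2(a). Suppose that $F'(x^\star)$ exists and that, on the ball,*

$$\|[x,z;F]-F'(x^\star)\|\le c(\|x-x^\star\|+\|z-x^\star\|).$$

*Put $\mu_k=\min\{2\varepsilon,3\bar c\delta_0q^k\}$. If*

$$\varepsilon^2+\frac1{(1-\varepsilon)^2}\sum_{k\ge0}\mu_k^2<\Big(\frac{1-3\varepsilon}{1+\varepsilon}\Big)^2,\tag{4.1}$$

*then $\theta_n=1$ for all $n$.*

**Proof.** Here $K\varepsilon\le q$ and $\|x_0-x^\star\|\le\delta_0/(1-\varepsilon)$. So $\|x_k-x^\star\|\le\frac32\delta_0q^k$ for all $k\ge0$. With $J=F'(x^\star)A_0$, it follows that $\|y_k-Js_k\|\le\mu_k\|s_k\|$.

We now argue by bounded deterioration (cf. [5, 10]). Put $M_k=I-JH_k$, and suppose that $\theta_k=1$ for $k<n$. For these $k$,

$$M_{k+1}=M_k(I-e_k\otimes e_k)+(e_k-Ja_k)\otimes e_k,$$

so $\|M_{k+1}\|^2\le\|M_k\|^2+\mu_k^2/(1-\varepsilon)^2$. Since $\|M_0\|\le\varepsilon$, (4.1) gives $m:=\|M_n\|<(1-3\varepsilon)/(1+\varepsilon)$. Hence

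$$\|r_{n+1}\|=\|M_nr_n+y_n-Js_n\|\le\Big(m+\frac{2\varepsilon(1+m)}{1-\varepsilon}\Big)\|r_n\|<\|r_n\|.$$

Thus $\langle r_n,y_n\rangle<0$, and $\theta_n=1$. ∎

For $\varepsilon=0.1$, condition (4.1) holds whenever $\bar c\delta_0\le4000$. The criterion of [2, Theorem 4.2] requires $\bar c\delta_0\le\frac14$.

### Case 3: Contractions and the optimality of $\varepsilon^\star$

Let $X=Y=\mathbb R^N$, $N\ge2$, with standard basis $u_i$. Let $x_0=0$ and $A_0=I$. Given $0<\varepsilon'<\varepsilon\le\frac12$, fix $\nu>0$ with $\varepsilon'\le(1-6\nu)\varepsilon$.

Consider a finite or infinite sequence of nonzero vectors $r_k$ with $y_k=r_{k+1}-r_k\ne0$. It determines

$$H_0=I,\quad H_{k+1}=H_k\big(I-r_{k+1}\otimes y_k/\|y_k\|^2\big),\quad s_k=-H_kr_k,\quad x_{k+1}=x_k+s_k .$$

The algebraic identities (3.1) remain valid, with $\theta_k=1$. We call the sequence a *chain* if, whenever the terms are defined,

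$$\|y_k-s_k\|\le\varepsilon'\|s_k\|,\qquad\|y_{k+1}\|\le\nu\|y_k\|.$$

**Lemma 4.3.** *(a) For every chain there is $F:\mathbb R^N\to\mathbb R^N$ such that $F-I$ is $\varepsilon$-Lipschitz and $F(x_k)=r_k$. Up to its first breakdown, BM for $F$ follows the chain.*

*(b) Let $H^\sharp=u_1\otimes b$ with $\langle b,u_1\rangle=1$, and let $u$ be a unit vector. There is a chain $r_0,\dots,r_m$ without breakdown such that $H_m$ is as close to $H^\sharp$ as we please, $r_m$ is a positive multiple of $u$, and $\|r_m\|\le\nu\|y_{m-1}\|$.*

**Proof.** (a) We have $\|s_{k+1}\|\le3\nu\|s_k\|$. So, for $j<k$,

$$\|x_k-x_j\|\ge\frac{1-6\nu}{1-3\nu}\|s_j\|,\qquad\|(r_k-x_k)-(r_j-x_j)\|\le\frac{\varepsilon'\|s_j\|}{1-3\nu}.$$

Thus $x_k\mapsto r_k-x_k$ is $\varepsilon$-Lipschitz. By Kirszbraun's theorem [3, Chapter 1], it extends to $\mathbb R^N$ with the same constant.

(b) Put $Z=-\Lambda(I-H^\sharp)$. Since $H^\sharp$ is a projection, $\exp Z\to H^\sharp$ as $\Lambda\to\infty$. Fix $\Lambda$ large. As $Zu_1=0$, there is a basis of unit vectors $p_i$ near $u_1$ such that

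$$\|\exp(tZ)p_i-p_i\|\le\varepsilon'/4\qquad(0\le t\le1).$$

Write $Z=\sum z_{ij}\,p_i\otimes p_j$.

For unit vectors $p,p'$ and small $h\ne0$, a step from $r_k=\tau p$ to $r_{k+1}=\tau hp'$ multiplies $H_k$ on the right by $I+h\,p'\otimes p+O(h^2)$. Let $M$ be a large integer. A *round* consists of two steps for each pair $(i,j)$ with $z_{ij}\ne0$. The first goes to the direction $p_j$ with $h=M^{-2}$. The second goes to the direction $p_i$ with $h=z_{ij}/M$. A round therefore multiplies $H_k$ by $I+Z/M+O(M^{-2})$.

Start at $r_0=p_1$ and perform $M$ rounds. Finish with one step to a positive multiple of $u$, with $h=\pm M^{-2}$. Then $H_m=\exp Z+O(1/M)$, and every $H_k$ equals $\exp(tZ)+O(1/M)$ for some $t\in[0,1]$.

Each step starts at some $r_k=\tau p_j$. Hence

$$y_k=-\tau\big(p_j+O(1/M)\big),\qquad s_k=-\tau\big(\exp(tZ)p_j+O(1/M)\big),$$

and $\|r_{k+1}\|=O(1/M)\|r_k\|$. All the claims follow for large $M$. ∎

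**Lemma 4.4.** *Let $\varepsilon^\star<\varepsilon'<\frac12$. There are unit vectors $\bar e_k\in\mathbb R^2$ and numbers $h_k\ne0$, with a common period in $k$, such that the linear system*

$$\alpha_{k+1}=h_k\big(\alpha_k-\langle b_k,\bar e_k\rangle\big),\qquad b_{k+1}=b_k+\big(\alpha_k-\langle b_k,\bar e_k\rangle\big)\bar e_k\tag{4.2}$$

*on $\mathbb R\times\mathbb R^2$ has the following properties. Its forward transition matrices are uniformly bounded. It has a periodic solution with $\langle b_0,u_1\rangle=1$ and $\|\bar e_k-\alpha_ku_1\|<\varepsilon'\alpha_k$ for all $k$.*

**Proof.** *Step 1: a balanced pattern.* Choose a rational $t\in(0,1)$ and a nondegenerate compact interval $\mathcal I\subset(\varepsilon^\star,\varepsilon')$ such that $\varphi(\mu,t)>1$ for $\mu\in\mathcal I$. Take large integers $m_\pm$ with $m_+/m_-=(1-t)/(1+t)$, and put $\ell=m_++m_-$. For $\mu\in\mathcal I$ let

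$$\alpha_\pm=\frac{1\pm\mu}{1-\mu^2},\qquad\beta_\pm=\pm\frac{2\mu(1\pm t)}{1-\mu^2}.$$

Let $(\alpha_k,\beta_k)$ be $\ell$-periodic, with $m_+$ terms $(\alpha_+,\beta_+)$ followed by $m_-$ terms $(\alpha_-,\beta_-)$. Then $|1-\alpha_k|=\mu\alpha_k$. Direct computation gives, over one period,

$$\sum\beta_k=0,\qquad\sum(2\alpha_k\beta_k-\beta_k^2)=0,\qquad\prod\frac{|\beta_k|}{\alpha_k}=\varphi(\mu,t)^\ell>1.\tag{4.3}$$

*Step 2: the choice of $\mu$.* Put $h_k=\alpha_{k+1}/\beta_k$, $h_\pm=\alpha_\pm/\beta_\pm$, and $T(h)=\begin{pmatrix}h&-h\\1&0\end{pmatrix}$. Then

$$\mathcal T:=T(h_{\ell-1})\cdots T(h_0)=W\,T(h_+)^{m_+-1},\qquad W=T\Big(\frac{\alpha_+}{\beta_-}\Big)T(h_-)^{m_--1}T\Big(\frac{\alpha_-}{\beta_+}\Big).$$

By (4.3), $|\det\mathcal T|<1$.

Since $h_-<0$, the matrix $T(h_-)$ has real eigenvalues $\eta_1<0<\eta_2<|\eta_1|$. So

$$\operatorname{tr}W=C_1\eta_1^{m_--1}+C_2\eta_2^{m_--1},$$

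where $C_1,C_2$ are continuous in $\mu$ and independent of $m_\pm$. Shrink $\mathcal I$ so that each $C_i$ vanishes either identically or nowhere on it. For large $m_-$, $\operatorname{tr}W$ then does not take both signs on $\mathcal I$.

Next, $h_+=(1+\mu)/(2\mu(1+t))$ lies in $(0,4)$ and is strictly monotone in $\mu$. The eigenvalues of $T(h_+)$ are $\sqrt{h_+}\exp(\pm i\vartheta)$, where $2\cos\vartheta=\sqrt{h_+}$. For large $m_+$, the angle $(m_+-1)\vartheta$ takes on $\mathcal I$ both an even and an odd multiple of $\pi$. At these points $T(h_+)^{m_+-1}$ is, respectively, a positive and a negative multiple of $I$.

Hence $\operatorname{tr}\mathcal T=0$ for some $\mu\in\mathcal I$. For this $\mu$, the spectral radius of $\mathcal T$ is $|\det\mathcal T|^{1/2}<1$. Fix $\mu$ and $m_\pm$.

*Step 3: closing the orbit.* For small $\tau$ put

$$\beta_k(\tau)=\psi(\tau)(\beta_k+\tau),\qquad\psi(\tau)=\frac{2\sum\alpha_k(\beta_k+\tau)}{\sum(\beta_k+\tau)^2}.$$

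Then $\psi(0)=1$, the second identity in (4.3) holds for $\beta_k(\tau)$, and $\sum\beta_k(\tau)=\ell\tau\psi(\tau)$. Define $h_k$ and $\mathcal T(\tau)$ from $\beta_k(\tau)$ as before. Fix $\tau_0>0$ so that, for $|\tau|\le\tau_0$, we have $\psi(\tau)>0$, all $\beta_k(\tau)\ne0$, and $\mathcal T(\tau)$ has spectral radius less than $1$.

Let $b_0=u_1+\Lambda u_2$ with $\Lambda$ large. For $0\le k<\ell$, let $\bar e_k$ be the unit vector nearest to $u_1$ with $\langle b_k,\bar e_k\rangle=\alpha_k-\beta_k(\tau)$, and put $b_{k+1}=b_k+\beta_k(\tau)\bar e_k$. These vectors are continuous in $\tau$. Uniformly in $\tau$, we have $b_k=\Lambda u_2+O(1)$ and $\bar e_k=u_1+O(1/\Lambda)$.

Since $\|b_{k+1}\|^2-\|b_k\|^2=2\alpha_k\beta_k(\tau)-\beta_k(\tau)^2$, we get $\|b_\ell\|=\|b_0\|$. Also

$$\langle b_\ell-b_0,u_1\rangle=\ell\tau\psi(\tau)+O(1/\Lambda),$$

which vanishes for some $|\tau|\le\tau_0$. For this $\tau$ we have $b_\ell=b_0$, because both second coordinates are positive. This gives a periodic solution of (4.2). It satisfies the required inequality for large $\Lambda$, since $\mu<\varepsilon'$.

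The transition matrix of (4.2) over one period is $\operatorname{diag}(\mathcal T(\tau),1)+O(1/\Lambda)$. For large $\Lambda$, two of its eigenvalues lie in the open unit disc. The third equals $1$, because of the periodic solution. So its powers are bounded. ∎

**Theorem 4.5.** *Let $x_0=0$ and $A_0=I$.*

*(a) For every $\varepsilon>\varepsilon^\star$ and $N\ge3$ there is $F:\mathbb R^N\to\mathbb R^N$, with $F-I$ $\varepsilon$-Lipschitz, for which BM has no breakdown and converges to a point that does not solve (1.1).*

*(b) For every $\varepsilon>0$ there is $F:\mathbb R^2\to\mathbb R^2$, with $F-I$ $\varepsilon$-Lipschitz, for which a breakdown occurs. Hence some rule for breakdowns is needed in Theorems 3.2 and 3.3.*

**Proof.** We may assume $\varepsilon\le\frac12$.

(a) It suffices to treat $N=3$, since $F$ can be taken to be the identity in the other coordinates. Fix $\varepsilon'\in(\varepsilon^\star,\varepsilon)$ and the data of Lemma 4.4. Regard (4.2) as a system with $b_k\in\mathbb R^3$. The third coordinate of $b_k$ is constant, so the transition matrices remain bounded.

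We first construct the tail of a chain. For small $\tau>0$ put $r_0=u_3$ and

$$r_{k+1}=r_k+\tau\nu^ke_k,\qquad e_k=U_k\Big(\sqrt{1-\chi_k^2}\,\bar e_k-\chi_ku_3\Big),\qquad\chi_k=\frac{\tau\nu^{k+1}h_k}{\|r_k\|}.$$

Here $U_k$ is the rotation through the least angle that takes $u_3$ to $r_k/\|r_k\|$. Uniformly in $k$,

$$\|r_k-u_3\|\le2\tau,\quad e_k=\bar e_k+O(\tau),\quad U_k^Te_k=\bar e_k+O(\tau\nu^k),\quad U_{k+1}^TU_k=I+O(\tau\nu^k).$$

The choice of $\chi_k$ gives $g_k=-\langle r_k,y_k\rangle/\|y_k\|^2=\nu h_k\ne0$.

Run the update along this sequence, starting from an arbitrary matrix $H$. Then $a_0=-Hu_3/\tau$, and (3.1) becomes

$$a_{k+1}=h_k(a_k-H_ke_k),\qquad H_{k+1}=H_k+(a_k-H_ke_k)\otimes e_k.$$

For each $i$, the pair $\big(\langle a_k,u_i\rangle,(H_kU_k)^Tu_i\big)$ therefore solves (4.2) with the $k$-th coefficient matrix perturbed by $O(\tau\nu^k)$. These perturbations have sum $O(\tau)$. By variation of constants, the transition matrices change by $O(\tau)$, uniformly in $k$.

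Put $H^\sharp=u_1\otimes(b_0-\tau\alpha_0u_3)$. For $H=H^\sharp$ the initial pair is $(\alpha_0,b_0-\tau\alpha_0u_3)$ when $i=1$, and zero when $i=2,3$. Hence, for general $H$ and uniformly in $k$,

$$a_k=\alpha_ku_1+O(\tau)+O(\|H-H^\sharp\|/\tau).$$

Fix $\tau$ small. Then $\|e_k-a_k\|\le\varepsilon'\|a_k\|$ for all $k$ and all $H$ in a neighborhood of $H^\sharp$.

By Lemma 4.3(b), a finite chain reaches this neighborhood with last term $\varrho u_3$, $\varrho>0$. Continue it by $\varrho r_1,\varrho r_2,\dots$. The scaling does not affect $H_k$, $a_k$ or $e_k$. We obtain an infinite chain without breakdown, whose terms are bounded away from zero. Its steps decrease geometrically, so $x_k$ converges. Lemma 4.3(a) supplies $F$.

(b) Apply Lemma 4.3(b) with $H^\sharp=u_1\otimes(u_1+u_2/2)$ and $u=u_2$. Then $s_m/\|r_m\|$ is as close to $-u_1/2$ as we please. So $y_m=-\|r_m\|u_1/2$ extends the chain, and $\langle r_m,y_m\rangle=0$. Now apply Lemma 4.3(a). ∎

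**Remark 4.6.** (a) Let $c_0$ and $c$ be the center-Lipschitz and Lipschitz constants of the dd. The criterion of [2, Theorem 4.2] amounts to

$$4\bar c\delta_0\le(1-\bar c\gamma_0)^2,\qquad\bar c\gamma_0<1 .$$

It implies $\bar c(\gamma_0+2\delta_0)\le1$. So it implies the inequality in (1.3) whenever $c\ge4c_0$, while (1.3) also allows $c=\infty$. For $c$ close to $c_0$, the range stated in [2] is larger.

(b) The proof in [2] identifies $A_n^{-1}$ with the selected regularly continuous dd $[x_n,x_{n-1};F]$. The secant equation gives this only in the direction $x_n-x_{n-1}$, and the resulting theorem fails already in the plane.

To see this, regard $\mathbb C$ as $\mathbb R^2$, and take

$$F(x)=x^2+\mu x-\mu^2\xi,\quad|\xi|=\tfrac18,\quad x_0=0,\quad x_{-1}=1-\mu,\quad0<\mu<1.$$

Let $[x,z;F]$ be multiplication by $x+z+\mu$. Then $A_0=I$ and $c_0=c=1$, and the criterion of [2] holds strictly.

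As $\mu\to0$, the operator $\mu A_1$ tends to the orthogonal projection onto $\mathbb R\xi$. Uniformly in $\xi$, it follows that

$$\frac{x_2}\mu\to\xi,\quad\frac{r_2}{\mu^2}\to\xi^2,\quad g_1\to g=\operatorname{Re}\frac1{1+\xi}>0,\quad\frac{s_2}\mu\to-g\,\xi\operatorname{Re}\xi .$$

Since $y_2=s_2(2x_2+s_2+\mu)$,

$$\operatorname{Re}(y_2/r_2)\to-g\operatorname{Re}\xi\,\big(2+(64-g)\operatorname{Re}\xi\big).$$

This limit changes sign at $\xi=i/8$. So for every small $\mu$ some $\xi$ gives $\langle r_2,y_2\rangle=0$, and the classical method stops at a point that is not a solution.

For real $\xi$ and small $\mu$, the iterates are real and $A_ni=i$, while $F'(x^\star)\ne1$. So the conclusion $A_\infty F'(x^\star)=I$ of [2] fails as well.

## Conclusion

A small enough center modulus and a bound on the first step suffice for the convergence of BM, provided that exactly singular updates are relaxed. No regular continuity of the dd is needed. In $\mathbb R^N$, $N\ge3$, the threshold for the oscillation of the dd is exactly $\varepsilon^\star=0.4345\ldots$. We have not decided the case $\varepsilon=\varepsilon^\star$, nor the range $0.366<\varepsilon<\varepsilon^\star$ for noncompact nonlinearities.
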